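# Derandomizing learning and canonization for circuits with modular gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oliveira and Santhanam [OS18] asked whether the learning of $\mathcal{AC}^0[p]$ circuits can be derandomized, and whether these circuits can be approximately canonized without a hardness assumption. To our knowledge, no unconditional deterministic or pseudo-deterministic algorithm for either task was known to beat writing down the truth table. We give such algorithms, and they are deterministic.

**Learning.** Consider $\mathcal{AC}^0[p]$ circuits of size $s$ with at most $d$ unbounded fan-in AND/OR gates on each path. We learn them under the uniform distribution, from a fixed set of membership queries, in time
$$2^{\,n^{1-\Omega(1/(\log s)^{d-1})}}.$$
For $d=1$, which includes $\mathsf{XOR}\circ\mathsf{AND}\circ\mathsf{XOR}$, this is $2^{n^{1-\Omega(1)}}$, even for circuits of size $2^{n^{\Omega(1)}}$. For polynomial size it is $2^{(1-\Omega(1))n}$ when $d=2$, and $2^{n-n/\mathrm{polylog}(n)}$ at every constant depth. The main tool is an algorithm that extrapolates a low-degree polynomial from a Hamming ball in the presence of adversarial errors, and at most doubles the number of errors.

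**Canonization.** We obtain unconditional approximate canonizers with the same running times. We also obtain an *exact* canonizer for polynomial-size $\mathcal{AC}^0[p]$ that runs in time $2^{n-n^{\Omega(1)}}$.

These results answer the questions of [OS18] only in part. Quasi-polynomial time, which is achievable under hardness assumptions, remains open.

**Contents**

1. Introduction
2. Preliminaries
3. Extrapolation from a Hamming ball
4. Deterministic learning from extrapolation
5. Derandomizing canonization

## 1 Introduction

### 1.1 Context and Motivation

Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] showed that $\mathcal{AC}^0[p]$ can be learned under the uniform distribution with membership queries in randomized quasi-polynomial time. Their algorithm uses randomness both to choose its queries and to build its hypothesis. For $\mathcal{AC}^0$, in contrast, a deterministic quasi-polynomial time learner has long been known [Sit95].

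Oliveira and Santhanam [OS18] gave two reasons to remove this randomness. First, a deterministic learner yields a hitting set. Second, it yields an *approximate canonizer*, an algorithm that maps all circuits for a function to one and the same circuit approximating that function. They obtained such learners and canonizers for $\mathcal{AC}^0[p]$ from strong circuit lower bounds for $\mathsf{E}$, and pseudo-deterministic ones from lower bounds for $\mathsf{BPE}$. They asked for unconditional constructions.

The hitting set problem has since been solved directly. Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [CHL+26] constructed a generator with polylogarithmic seed length for $\mathcal{AC}^0[p]$. This does not settle the other questions. The derandomization in [OS18, Lemma 7] needs a generator that fools the learner and its hypothesis, and the hypothesis of [CIKK16] computes ranks of large matrices. The values of a circuit on the outputs of the new generator do determine the function approximately. However, the evident way to recover it is to search over all circuits, which takes more than $2^n$ steps.

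The remaining problem is therefore one of decoding. We need a small explicit set of inputs from which an $\mathcal{AC}^0[p]$ function can be reconstructed *efficiently*.

### 1.2 Derandomization and learning

Call an AND or OR gate *wide* if it has more than two inputs. Let $\mathcal{C}_{p,\Delta,d}(s)$ be the class of $\mathcal{AC}^0[p]$ circuits of depth $\Delta$ and size $s$ with at most $d$ wide gates on every path. Gates of fan-in two and $\mathsf{MOD}_p$ gates do not count towards $d$.

**Theorem 1** (Unconditional deterministic learning)**.** *For every prime $p$ and all $\Delta,d\ge1$ there is $c>0$ such that the following holds for all large $n$ and all $2\le s\le 2^{n^c}$. The class $\mathcal{C}_{p,\Delta,d}(s)$ can be learned to accuracy $2^{-n^c}$ by a deterministic algorithm that makes non-adaptive membership queries and runs in time*
$$2^{\,n^{1-c/(\log s)^{d-1}}}.$$

Table 1 lists the main cases.

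| Wide gates per path | Example | Size | Deterministic time |
|---|---|---|---|
| $d=1$ | $\mathsf{XOR}\circ\mathsf{AND}\circ\mathsf{XOR}$ | $2^{n^{\Omega(1)}}$ | $2^{n^{1-\Omega(1)}}$ |
| $d=2$ | $\mathsf{XOR}\circ\mathsf{AND}\circ\mathsf{XOR}\circ\mathsf{AND}\circ\mathsf{XOR}$ | $\mathrm{poly}(n)$ | $2^{(1-\Omega(1))n}$ |
| $d\ge3$ | all of $\mathcal{AC}^0[p]$ | $\mathrm{poly}(n)$ | $2^{n-\Omega(n/\log^{d-2}n)}$ |

Table 1: Running times for deterministic learning and approximate canonization (Theorems 1 and 2).

The proof uses only the Razborov–Smolensky approximation of circuits by polynomials [Raz87, Smo87]. The difficulty is that a degree-$D$ approximation errs on far more than a $2^{-D}$ fraction of inputs, so unique decoding of Reed–Muller codes does not apply. There are three steps.

First, suppose we are given a degree-$D$ polynomial $P$ on a Hamming ball covering slightly more than half of a cube, with $e$ arbitrary errors. We predict $P$ on the rest of the cube with at most $2e$ errors, however large $e$ is. To do so, we turn the data linearly into a matrix. The polynomial contributes a diagonal matrix holding the unknown values, and each error contributes rank at most one. We then recover most of the diagonal.

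Second, we apply this procedure repeatedly to small cubes embedded in $\{0,1\}^m$, using earlier predictions as data. A round at degree $D$ enlarges a small ball by a factor $1+\Omega(1/D)$ and multiplies the error by a constant. If one degree were used throughout, the error would become large before the radius had grown by more than a constant factor. We instead lower the degree from round to round, at the rate at which accuracy is lost. The total progress is then a harmonic sum. For $d=1$, this takes us from radius $m^{1-\Omega(1)}$ to beyond the middle of the cube.

Third, we transfer this to $n$ variables without using randomness. We split the input into $m$ blocks and let $w\in\{0,1\}^m$ choose, block by block, between two Reed–Solomon codewords of different dimensions. When $w$ has the right weight, every input arises from exactly one pair of codewords. When $w$ has low weight, the result is close to a code of small dimension, and so lies in a small fixed set. That set is the query set.

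**Earlier work.** Learning with non-trivial savings was studied for other classes by Servedio and Tan [ST17] and by Karchmer [Kar23]. Kopparty and Srinivasan [KS18] compress $\mathcal{AC}^0[p]$ functions deterministically, but they start from the whole truth table.

Interpolation on a Hamming ball is the basis of Smolensky's argument. Multiplying the received word by auxiliary polynomials follows the Berlekamp–Welch method, which Saptharishi, Shpilka and Volk [SSV17] developed for random errors in Reed–Muller codes. The closure bound of Nie and Wang [NW15] and the robust Hegedűs lemma of Srinivasan [Sri20] are non-algorithmic relatives of the results in Section 3.

Growing a ball outwards appears in [GNS+16] for functions of low sensitivity. Predictions are reused as labels in Gheorghiu's randomized learner for DNFs [Ghe26]. Our query set has the "bounded independence plus noise" form studied in [HLV18].

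### 1.3 Derandomization and canonization

Theorem 1 gives an unconditional counterpart, with a weaker time bound, to [OS18, Theorem 5].

**Theorem 2** (Unconditional approximate canonization)**.** *With parameters as in Theorem 1, the class $\mathcal{C}_{p,\Delta,d}(s)$ has deterministic $2^{-n^c}$-approximate canonization in time $2^{n^{1-c/(\log s)^{d-1}}}\cdot\mathrm{poly}(n,s)$.*

A canonizer also sees a circuit for the function. We use this to remove the error altogether while still beating the truth table.

**Theorem 3** (Non-trivial exact canonization)**.** *For every prime $p$ and depth $\Delta$ there is $\delta>0$ such that depth-$\Delta$ $\mathcal{AC}^0[p]$ circuits of any fixed polynomial size have deterministic exact canonization in time $O(2^{n-n^{\delta}})$.*

The canonizer stores the answers to the learner's queries, together with parity checks that correct the learner's mistakes. It computes these checks with Williams' evaluation algorithm [Wil14].

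An exact canonizer decides satisfiability (cf. [OS18, Proposition 34]). Under the Strong Exponential Time Hypothesis [IP01], therefore, no exact canonizer for polynomial-size CNFs runs in time $2^{(1-\varepsilon)n}$ for a fixed $\varepsilon>0$. The same holds for CNFs of quadratic size, by sparsification. Under that hypothesis, the approximation in the case $d=2$ of Theorem 2 is necessary.

We leave open whether quasi-polynomial time is possible, even for $d=1$, and whether sub-exponential time is possible for every $d$. A remark at the end of Section 4 explains where the present method stops.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm, $|w|$ for Hamming weight, and $B_m(R)=\{w\in\{0,1\}^m:|w|\le R\}$. Two Boolean functions are $\varepsilon$-close if they differ on at most an $\varepsilon$-fraction of inputs. The prime $p$ is fixed. We make no attempt to optimize constants.

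### 2.1 Circuits and polynomials

Circuits have unbounded fan-in AND, OR and $\mathsf{MOD}_p$ gates, and arbitrary gates of fan-in at most two. Size is the number of wires. Polynomials on a Boolean cube are multilinear and have coefficients in $\mathbb{F}_p$.

**Fact 4** (Interpolation on a ball)**.** *Every $\mathbb{F}_p$-valued function on a Hamming ball of radius $r$ in $\{0,1\}^\ell$ is the restriction of a unique polynomial of degree at most $r$.*

Indeed, after complementing variables the centre is $0$. The matrix that evaluates the monomials of degree at most $r$ on the ball is then unitriangular.

For positive integers $\kappa$ and $\beta$, let $\mathcal{P}_n(\kappa,\beta)$ be the set of functions $f\colon\{0,1\}^n\to\{0,1\}$ with the following property. For every integer $k\ge\beta$ there is a random polynomial $\boldsymbol P$ of degree at most $\kappa k$ such that
$$\Pr[\boldsymbol P(x)\ne f(x)]\le2^{-k}\qquad\text{for every }x\in\{0,1\}^n.$$

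A *projection* is a map $\{0,1\}^m\to\{0,1\}^n$ in which each output bit is a constant, an input bit, or a negated input bit. Composing a function in $\mathcal{P}_n(\kappa,\beta)$ with a projection gives a function in $\mathcal{P}_m(\kappa,\beta)$.

The next lemma is standard [Raz87, Smo87, KS18]. We include the proof to make the dependence on $d$ explicit.

**Lemma 5** (Polynomial approximation)**.** *For fixed $p,\Delta,d$ and $s\ge2$, every function in $\mathcal{C}_{p,\Delta,d}(s)$ lies in $\mathcal{P}_n(\kappa,\lceil\log s\rceil)$ for some $\kappa=O((\log s)^{d-1})$.*

*Proof.* A gate that is not wide is computed exactly by a polynomial of degree at most $\max(2,p-1)$. For an OR gate, take uniform $r_{ij}\in\mathbb{F}_p$ and use
$$1-\prod_{i=1}^t\Big(1-\big(\textstyle\sum_j r_{ij}y_j\big)^{p-1}\Big).$$
This polynomial is Boolean-valued, has degree at most $(p-1)t$, and errs on any fixed input with probability at most $2^{-t}$. AND gates are dual.

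Consider the subcircuit rooted at a wide gate. Use $t=4$ at its root and $t=\lceil\log(16s)\rceil$ at its other wide gates. The result is a Boolean-valued random polynomial of degree $O((\log s)^{d-1})$ and error at most $1/8$.

The majority of $4k+1$ independent copies has degree $O(k(\log s)^{d-1})$. Its error is at most $2^{4k+1}8^{-(4k+1)/2}\le2^{-2k}$, which is at most $2^{-k}/s$ when $k\ge\log s$. Replace each wide gate by the polynomial obtained for its subcircuit, and compute the remaining part of the circuit exactly. This multiplies the degree by a constant, and a union bound gives error at most $2^{-k}$. □

### 2.2 Learning

A deterministic algorithm *learns* a class to accuracy $\varepsilon$ if, given $n$, the parameters of the class, and oracle access to any $f$ in the class, it outputs a Boolean circuit that is $\varepsilon$-close to $f$. As in [OS18], the output circuit need not belong to the class. The learner is *non-adaptive* if its queries do not depend on $f$. A deterministic learner is in particular pseudo-deterministic.

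### 2.3 Canonization

Fix a circuit class and a size bound. An *$\varepsilon$-approximate canonizer* maps each circuit $C$ in the class to a Boolean circuit that is $\varepsilon$-close to $C$. It must produce identical outputs on any two circuits in the class that compute the same function. An *exact canonizer* is the case $\varepsilon=0$.

## 3 Extrapolation from a Hamming ball

In this section we show that a function in $\mathcal{P}_m(\kappa,\beta)$ can be predicted well outside a ball on which it is known. The algorithms run in time $2^{O(m\log m)}$. They will later be applied with $m\approx\sqrt n$.

### 3.1 Interpolation in the presence of errors

**Lemma 6** (Diagonal plus low rank)**.** *There is a deterministic polynomial-time algorithm that, given a square matrix $X$ over $\mathbb{F}_p$, outputs a vector $z$ with the following property. For every decomposition $X=\mathrm{diag}(\pi)+N$, the vectors $z$ and $\pi$ differ in at most $2\,\mathrm{rank}(N)$ coordinates.*

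*Proof.* Order the index set. For an index $u$, we write ${<}u$ and ${>}u$ for the sets of earlier and later indices. The algorithm looks for a row vector $\lambda$ satisfying
$$\lambda\, X[{<}u,{>}u]=X[u,{>}u].\tag{1}$$
If one exists, it picks a solution and sets $z_u=X[u,u]-\lambda\, X[{<}u,u]$. Otherwise it sets $z_u=0$.

Fix a decomposition. Call $u$ *good* if row $u$ of $N$ is in the span of the earlier rows of $N$, and column $u$ of $N$ is in the span of the later columns of $N$. Each condition fails for exactly $\mathrm{rank}(N)$ indices. It therefore suffices to show that $z_u=\pi_u$ for good $u$.

All entries appearing in (1) and in $X[{<}u,u]$ are off the diagonal, so they equal the corresponding entries of $N$. The row condition shows that (1) is solvable. The column condition gives a vector $\nu$ with $N[\cdot,u]=N[\cdot,{>}u]\,\nu$. For any solution $\lambda$ of (1),
$$\lambda\,X[{<}u,u]=\lambda\,N[{<}u,{>}u]\,\nu=N[u,{>}u]\,\nu=N[u,u].$$
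Hence $z_u=X[u,u]-N[u,u]=\pi_u$. □

**Lemma 7** (Errors at most double)**.** *Let $\ell$ be even, let $D\ge1$, and suppose $t_0=\ell/2+D<\ell$. Put $K=B_\ell(t_0)$ and $U=\{0,1\}^\ell\setminus K$. There is a deterministic algorithm running in time $2^{O(\ell)}$ that maps each $y\colon K\to\mathbb{F}_p$ to a function $z\colon U\to\mathbb{F}_p$ such that, for every polynomial $P$ of degree at most $D$,*
$$|\{u\in U:z(u)\ne P(u)\}|\;\le\;2\,|\{u\in K:y(u)\ne P(u)\}|.$$

*Proof.* The set $U$ is the ball of radius $r=\ell-t_0-1$ around the all-ones string. By Fact 4, each $v\in U$ has a polynomial $a_v$ of degree at most $r$ that is $1$ at $v$ and $0$ elsewhere on $U$. For a function $y$ on $K$, let $I(y)$ be its interpolating polynomial of degree at most $t_0$. Define a $U\times U$ matrix by
$$X_y[u,v]=I(a_v\cdot y)(u).$$
The map $y\mapsto X_y$ is linear.

Suppose $y$ is the restriction of a polynomial $P$ of degree at most $D$. Then $a_vP$ has degree at most $r+D\le t_0$, so $I(a_v\cdot y)=a_vP$. Thus $X_y=\mathrm{diag}(P|_U)$.

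Suppose instead that $y$ is the indicator $\mathbf 1_q$ of a point $q\in K$. Then $X_y[u,v]=I(\mathbf 1_q)(u)\cdot a_v(q)$, which has rank at most one.

By linearity, if $y$ differs from $P$ at $e$ points, then $X_y=\mathrm{diag}(P|_U)+N$ with $\mathrm{rank}(N)\le e$. The algorithm applies Lemma 6 to $X_y$. □

The lemma places no bound on the number of errors. It does not identify $P$, and the same output serves for all $P$ at once.

### 3.2 Enlarging the ball

Fix $g\colon\{0,1\}^m\to\{0,1\}$. For a table $h\colon B_m(R)\to\{0,1\}$, let $e_j$ be the fraction of strings of weight $j$ on which $h$ and $g$ differ. Define
$$\mathrm{err}(h)=\sum_{j=0}^{R}e_j.$$
Every layer has the same weight in this sum, regardless of its size.

**Lemma 8** (One round)**.** *Let $g\in\mathcal{P}_m(\kappa,\beta)$, let $k\ge\beta$ be an integer, and put $D=\kappa k$. Suppose that $\rho=\min(R,m-R)\ge4D^2$, and let*
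$$R'=R+\lfloor\rho/(4D^2)\rfloor\cdot D.$$
*Given $m$, $R$, $D$ and a table $h$ on $B_m(R)$, a deterministic algorithm running in time $2^{O(m\log m)}$ extends $h$ to a table $h'$ on $B_m(R')$ with*
$$\mathrm{err}(h')\le221\,\mathrm{err}(h)+330\,m\,2^{-k}.$$

*Proof.* Put $\ell=4D^2$, $b=\lfloor\rho/\ell\rfloor\ge1$ and $t_0=\ell/2+D$. Note that $t_0+D\le\ell$. Let $K$ and $U$ be as in Lemma 7.

An *offset* is one of the $b$ integers $o$ with $R-bt_0-b<o\le R-bt_0$. Since $b\ell\le\rho$, every offset satisfies $o\ge0$ and $o+b\ell\le m$.

An *$o$-embedding* is given by disjoint sets $S_0,S_1,\dots,S_\ell\subseteq[m]$ with $|S_0|=o$ and $|S_i|=b$ for $i\ge1$. It is the projection
$$\psi(u)=\mathbf 1_{S_0}+\sum_{i=1}^{\ell}u_i\mathbf 1_{S_i},\qquad u\in\{0,1\}^\ell.$$
We have $|\psi(u)|=o+b|u|$. For fixed $u$ and a uniformly random $o$-embedding $\boldsymbol\psi$, the string $\boldsymbol\psi(u)$ is uniform among strings of this weight.

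Observe that $\psi(K)\subseteq B_m(R)$. Moreover, each $j\in\{R+1,\dots,R'\}$ is uniquely of the form $o+bt$ with $o$ an offset and $t_0<t\le t_0+D$.

**Algorithm.**

1. For each offset $o$ and each $o$-embedding $\psi$, apply Lemma 7 to $h\circ\psi$ on $K$. Replace non-Boolean outputs by $0$, and call the result $z_\psi\colon U\to\{0,1\}$.
2. For each $w$ of weight $o+bt\in\{R+1,\dots,R'\}$, let $h'(w)$ be the majority of $z_\psi(u)$ over all $o$-embeddings $\psi$ and all $u$ with $\psi(u)=w$. Break ties towards $0$.

There are at most $(\ell+2)^m$ embeddings and $\ell\le m$, which gives the running time.

We turn to the error. For each $\psi$, the function $g\circ\psi$ lies in $\mathcal{P}_\ell(\kappa,\beta)$. By averaging, some polynomial of degree at most $D$ differs from it on at most $2^{\ell-k}$ points. Applying Lemma 7 with this polynomial gives
$$|\{u\in U:z_\psi(u)\ne g(\psi(u))\}|\le2\,|\{u\in K:h(\psi(u))\ne g(\psi(u))\}|+3\cdot2^{\ell-k}.$$

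Let $\eta_{o,t}$ be the probability that $z_{\boldsymbol\psi}(\boldsymbol u)\ne g(\boldsymbol\psi(\boldsymbol u))$, for a random $o$-embedding $\boldsymbol\psi$ and a random $\boldsymbol u$ of weight $t$. Averaging over $\psi$,
$$\sum_{t=t_0+1}^{t_0+D}\binom{\ell}{t}\eta_{o,t}\;\le\;2\sum_{t=0}^{t_0}\binom{\ell}{t}e_{o+bt}+3\cdot2^{\ell-k}.\tag{2}$$

Let $M=\binom{\ell}{\ell/2}$. Every binomial coefficient in (2) is at most $M$, and $2^\ell\le(\ell+1)M$. Those on the left are at least $M/55$, because
$$\frac{M}{\binom{\ell}{\ell/2+2D}}=\prod_{i=1}^{2D}\Big(1+\frac{2i-1}{2D^2-i+1}\Big)\le\exp\Big(\frac{4D^2}{2D^2-2D+1}\Big)\le\exp(4)<55.$$
Therefore
$$\sum_{t=t_0+1}^{t_0+D}\eta_{o,t}\;\le\;110\sum_{t=0}^{t_0}e_{o+bt}+165\,(\ell+1)\,2^{-k}.\tag{3}$$

By symmetry, all strings of a given weight receive the same number of votes in Step 2. A wrong majority requires at least half of these votes to be wrong. So $h'$ errs on at most a $2\eta_{o,t}$ fraction of the strings of weight $o+bt$.

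Now sum (3) over the $b$ offsets. They are distinct modulo $b$, so each $e_j$ appears at most once. Also $b(\ell+1)\le2\rho\le m$. The new layers thus contribute at most $220\,\mathrm{err}(h)+330\,m2^{-k}$, and the old layers contribute $\mathrm{err}(h)$. □

We now iterate, lowering the degree in each round.

**Lemma 9** (Extrapolation with decreasing degrees)**.** *Let $k_0\ge\beta$, $T\ge1$ and $J$ be integers. Put $k_i=k_0+10i$ and $D_i=\kappa k_i$, and suppose that*
$$4D_T^2\le J\le m/2\qquad\text{and}\qquad\sum_{i=1}^{T}\frac1{D_i}\ge32\ln\frac{m-J}{J}.$$
*There is a deterministic algorithm running in time $2^{O(m\log m)}$ with the following property. Given the values of any $g\in\mathcal{P}_m(\kappa,\beta)$ on $B_m(J)$, it computes a table that agrees with $g$ on all but an $m2^{-k_0}$ fraction of the strings of weight $m-J$.*

*Proof.* Start with $R=J$ and the correct table. For $i=T,T-1,\dots,1$, as long as $R<m-J$, apply Lemma 8 with $k=k_i$. This is allowed because $\rho\ge J\ge4D_i^2$.

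We claim that $\mathrm{err}\le m2^{-k_i}$ before round $i$. The initial error is zero. If the claim holds before round $i$, then after that round
$$\mathrm{err}\le551\,m2^{-k_i}\le m2^{-k_{i-1}}.$$
So the final table has $\mathrm{err}\le m2^{-k_0}$.

It remains to show that the radius reaches $m-J$. Let $\Lambda(x)=\ln\frac{x}{m-x}$. In round $i$,
$$\frac{\rho}{8D_i}\le R'-R\le\frac\rho4.$$
For $x\in[R,R']$ we have
$$\Lambda'(x)=\frac1x+\frac1{m-x}\ge\frac1{\min(x,m-x)}\ge\frac1{2\rho}.$$
Thus round $i$ increases $\Lambda(R)$ by at least $1/(16D_i)$. If all $T$ rounds are performed, the total increase is at least
$$2\ln\frac{m-J}{J}=\Lambda(m-J)-\Lambda(J).$$
Hence the procedure always ends with $R\ge m-J$. □

## 4 Deterministic learning from extrapolation

### 4.1 The query set

Lemma 9 is too slow to run on $n$ variables. We instead cover the input space by $m$-dimensional cubes. One layer of these cubes will cover all inputs evenly, while their low-weight points all fall in a small set.

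**Lemma 10** (Covering by small cubes)**.** *Let $2^b\ge m$ and $1\le J\le m/2$. There are a family of projections $\phi_a\colon\{0,1\}^m\to\{0,1\}^{mb}$, indexed by $a\in\mathcal A$, and a set $Q\subseteq\{0,1\}^{mb}$ such that:*

*(i) For each $w$ of weight $m-J$, the map $a\mapsto\phi_a(w)$ is a bijection from $\mathcal A$ to $\{0,1\}^{mb}$.*

*(ii) For each $a$ and each $w\in B_m(J)$, we have $\phi_a(w)\in Q$.*

*(iii) $|Q|\le2^{m+2Jb}$.*

*The projections and the inverses in (i) are computable in time $2^{O(b)}\mathrm{poly}(m)$, and $Q$ can be listed in time $2^{m+2Jb+O(b)}\mathrm{poly}(m)$.*

*Proof.* Identify $\{0,1\}^b$ with the field $\mathbb{F}_{2^b}$, and fix distinct elements $\xi_1,\dots,\xi_m$. Let $\mathcal A$ consist of the pairs $a=(A_0,A_1)$ of univariate polynomials over this field with $\deg A_0<J$ and $\deg A_1<m-J$. Define
$$\phi_a(w)=\big(A_{w_1}(\xi_1),\dots,A_{w_m}(\xi_m)\big).$$
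For fixed $a$, block $j$ depends only on $w_j$, so $\phi_a$ is a projection. In particular, the characteristic of this field need not be related to $p$.

If $|w|=m-J$, then $\phi_a(w)$ consists of $J$ evaluations of $A_0$ and $m-J$ evaluations of $A_1$. Interpolation gives (i).

Let $Q$ be the set of strings that differ in at most $J$ blocks from $(A_0(\xi_1),\dots,A_0(\xi_m))$ for some $A_0$ of degree less than $J$. Then (ii) holds. A member of $Q$ is specified by $A_0$, a set of at most $J$ blocks, and the contents of those blocks. This gives (iii). □

### 4.2 The learner

We prove a more general statement than Theorem 1, which depends only on polynomial approximation.

**Theorem 11** (Deterministic learning from low probabilistic degree)**.** *Let $n$ be sufficiently large, and let $\kappa,L\le n^{1/20}$ be positive integers. The class $\mathcal{P}_n(\kappa,L)$ can be learned deterministically and non-adaptively to accuracy $2^{-L}$ in time*
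$$2^{\,n^{1-1/(24000\kappa)}}.$$

*Proof.* Set $\gamma=1/(6000\kappa)$ and
$$m=\lceil\sqrt n\,\rceil,\quad b=\lceil n/m\rceil,\quad J=\Big\lceil\frac{m}{1+n^\gamma}\Big\rceil,\quad k_0=L+\lceil\log m\rceil+1,\quad T=\lceil n^{0.12}\rceil.$$

We first check the hypotheses of Lemma 9 with $\beta=L$. For large $n$ we have $k_0+10\le n^{0.06}$ and $D_T=O(n^{0.17})$, while $J\ge n^{0.49}$. Hence $4D_T^2\le J$. Since $n^\gamma\ge1+\gamma$ and $m\gamma=\Omega(n^{0.45})$, we also have $J\le m/2$. Finally,
$$\sum_{i=1}^T\frac1{D_i}\;\ge\;\frac1{10\kappa}\ln\frac{k_0+10T+10}{k_0+10}\;\ge\;\frac{0.006\ln n}{\kappa}\;\ge\;32\gamma\ln n\;\ge\;32\ln\frac{m-J}{J}.$$

Regard the target $f$ as a function of $mb<n+m$ variables that ignores the last $mb-n$ of them. Take $\phi_a$ and $Q$ from Lemma 10. For each $a$, the function $g_a=f\circ\phi_a$ lies in $\mathcal{P}_m(\kappa,L)$, and its values on $B_m(J)$ can be read from $f|_Q$. Let $h_a$ be the table that Lemma 9 computes from these values.

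The learner queries $f$ on $Q$. It outputs a circuit that has the answers hard-wired and carries out the following procedure.

**Hypothesis $H$.** Input: $x\in\{0,1\}^n$.

1. For each $y\in\{0,1\}^{mb-n}$ and each $w$ of weight $m-J$, find the unique $a$ with $\phi_a(w)=(x,y)$, and compute $h_a(w)$.
2. Output the majority of these bits, breaking ties towards $0$.

To bound the error, choose $\boldsymbol x$, $\boldsymbol y$ and $\boldsymbol w$ uniformly and independently. By Lemma 10(i), the corresponding $\boldsymbol a$ is uniform and independent of $\boldsymbol w$. Also $g_{\boldsymbol a}(\boldsymbol w)=f(\boldsymbol x)$. Lemma 9 applies to each fixed $a$, so
$$\Pr[h_{\boldsymbol a}(\boldsymbol w)\ne f(\boldsymbol x)]=\mathop{\mathbb{E}}_{\boldsymbol a}\Pr_{\boldsymbol w}[h_{\boldsymbol a}(\boldsymbol w)\ne g_{\boldsymbol a}(\boldsymbol w)]\le m2^{-k_0}.$$
If $H(x)\ne f(x)$, then at least half of the votes for $x$ are wrong. Hence $H$ has error at most $2m2^{-k_0}\le2^{-L}$.

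For the running time, the inequality $2/(1+n^\gamma)\le n^{-\gamma/2}$ gives
$$\log|Q|\le m+2Jb\le n^{1-\gamma/2}+O(\sqrt n).$$
The procedure $H$ takes $2^{O(m\log m)}$ steps, including table look-ups, and each look-up needs $|Q|\,\mathrm{poly}(n)$ gates. So the learner runs in time $2^{n^{1-\gamma/2}+O(\sqrt n\log n)}$. This is at most $2^{n^{1-\gamma/4}}$ for large $n$, because
$$n^{1-\gamma/4}-n^{1-\gamma/2}\ge n^{1-\gamma/2}\cdot\gamma/4=\Omega(n^{0.94}).\qquad\square$$

*Proof of Theorem 1.* Take $\kappa=O((\log s)^{d-1})$ from Lemma 5, and let $L=\lfloor n^{1/20}\rfloor$. If $c$ is small enough, then for large $n$ and $s\le2^{n^c}$ we have
$$\kappa\le n^{1/20},\qquad L\ge\max(\lceil\log s\rceil,n^c),\qquad\frac1{24000\kappa}\ge\frac c{(\log s)^{d-1}}.$$
In particular the class is contained in $\mathcal{P}_n(\kappa,L)$, and Theorem 11 applies. □

**A remark on larger depths.** Ajtai [Ajt83] showed that some polynomial-size depth-three $\mathcal{AC}^0$ circuit on $m$ variables is $0$ on all strings of weight at most $m/4$ and $1$ on all strings of weight at least $3m/4$. It agrees with the zero function on $B_m(m/4)$. So for $d\ge3$, no algorithm can extrapolate every function in the class from that ball. A sub-exponential time learner for all depths would need more than a stronger version of Lemma 9. Combining Lemma 7 with the generator of [CHL+26] is a natural approach, but we do not know how to carry it out.

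## 5 Derandomizing canonization

### 5.1 Approximate canonization

We use the connection from [OS18, Theorem 35].

*Proof of Theorem 2.* Given $C$, run the learner of Theorem 1 with the fixed size bound $s$, and answer each query by evaluating $C$. The output is $2^{-n^c}$-close to $C$. It depends on $C$ only through the values of $C$ on $Q$, so equivalent circuits give identical outputs. Each query costs time $\mathrm{poly}(n,s)$. □

### 5.2 Exact canonization

We need two known results.

**Lemma 12** (Fast evaluation [Wil14, Section 4])**.** *For every modulus $p$ and depth $\Delta'$ there is $\delta_0\in(0,1)$ for which the following holds. The truth table of a depth-$\Delta'$ $\mathcal{AC}^0[p]$ circuit with $N$ inputs and size at most $2^{N^{\delta_0}}$ can be computed deterministically in time $2^N\mathrm{poly}(N)$.*

**Fact 13** (Syndrome decoding; see [MS77])**.** *Let $\alpha_1,\dots,\alpha_M$ be distinct nonzero elements of a finite field $\mathbb{F}$. A vector $v\in\mathbb{F}^M$ with at most $t\le M$ nonzero entries can be recovered deterministically, in time $\mathrm{poly}(|\mathbb{F}|)$, from the sums $\sum_jv_j\alpha_j^i$ for $1\le i\le2t$.*

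*Proof of Theorem 3.* Let the input circuit have size at most $s=\mathrm{poly}(n)$ and compute $f$. Take $\delta_0$ from Lemma 12 for a sufficiently large depth $\Delta'=O(\Delta)$, and let $r=\lfloor n^{\delta_0/2}\rfloor$. Write inputs as $(y,z)$ with $y\in\{0,1\}^{n-r}$ and $z\in\{0,1\}^r$.

Apply Theorem 1 on $r$ variables with $d=\Delta$, and let $c<1$ be its constant. Since $s=\mathrm{poly}(r)$, the theorem applies to every restriction $f(y,\cdot)$ when $n$ is large. Put $L=\lfloor r^c\rfloor$ and $t=2^{r-L}$. The learner makes at most $t$ mistakes on each restriction. It uses one query set $Q$ for all of them, and
$$|Q|\le2^{r-r/\mathrm{polylog}(r)}\le t.$$

Fix distinct nonzero elements $\alpha_z\in\mathbb{F}_{p^{r+1}}$ for $z\in\{0,1\}^r$. Define the *signature* $\sigma(y)$ to consist of
$$\big(f(y,z)\big)_{z\in Q}\qquad\text{and}\qquad\Big(\sum_z f(y,z)\,\alpha_z^i\Big)_{1\le i\le2t}.$$

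The signature determines $f(y,\cdot)$ in time $2^{O(r)}$. Indeed, running the learner on its first part gives a table $h$ with at most $t$ mistakes. Its second part then gives the sums $\sum_z(f(y,z)-h(z))\alpha_z^i$, and Fact 13 recovers the mistakes.

Next we compute all the signatures. In a fixed basis, $\sigma(y)$ has $O(rt)$ coordinates over $\mathbb{F}_p$. Each coordinate is a fixed $\mathbb{F}_p$-linear combination of the $2^r$ bits $f(y,z)$. The statement that it equals a given value is therefore computed, as a function of $y$, by an $\mathcal{AC}^0[p]$ circuit of depth at most $\Delta'$ and size
$$O(2^rs)\le2^{(n-r)^{\delta_0}}.$$
Lemma 12 evaluates each such circuit on all $y$. The whole table of signatures is thus computed in time
$$O(rt)\cdot2^{n-r}\,\mathrm{poly}(n)=2^{n-L}\,\mathrm{poly}(n).$$

The canonizer outputs a circuit with this table hard-wired. On input $(y,z)$, the circuit looks up $\sigma(y)$, recovers $f(y,\cdot)$, and returns $f(y,z)$. It computes $f$ exactly, and its description depends only on $f$ and the fixed parameters. It can be written down in time $2^{n-L}\mathrm{poly}(n)+2^{O(r)}$. Since $L=\Omega(n^{c\delta_0/2})$, the theorem holds for any positive $\delta<c\delta_0/2$. □
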